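# Ordered Descent and Finite Termination of the Incremental Penalty Algorithm for Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized Nash equilibrium problem (GNEP), the choices open to a player are limited by what the others do. Fukushima's incremental penalty algorithm treats such a problem through a sequence of ordinary Nash games, raising the penalty parameters of the violated constraints only. It is known to stop when the extended Mangasarian-Fromovitz constraint qualification holds everywhere. For continuous, player-convex games with compact convex strategy sets, we replace this hypothesis by a strictly weaker *ordered descent condition*, and we prove a converse. For affine constraints on polytopes, the condition holds if and only if every run is finite for all costs. For nonlinear constraints, the same equivalence holds once we admit either arbitrarily small subproblem errors or one additional player not involved in the constraints. Under the condition, a simple update rule needs a number of subproblems at most quadratic in the number of constraints and logarithmic in the other constants. A weighted variant finds equilibria with prescribed ratios of shadow prices. Finally, among closed convex cones with bounded price ratios, we determine those for which a restricted equilibrium always exists under smooth, jointly convex constraints with a Slater point.

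**Key words.** Generalized Nash equilibrium, exact penalty, finite termination, constraint qualification, restricted GNE.

## 1 Introduction

Games with coupled constraints go back to Arrow and Debreu [1] and Rosen [15]. One way to compute a generalized Nash equilibrium (GNE) is to move the coupling constraints into the costs, which leaves an ordinary Nash equilibrium problem (NEP). Fukushima [9] gave each constraint of each player its own penalty parameter and raised it whenever that constraint was violated. His main result [9, Theorem 4.1] states that this algorithm reaches a GNE in finitely many steps. It assumes smooth player-convex data, compact strategy sets, and the extended Mangasarian-Fromovitz constraint qualification (e-MFCQ) at every strategy tuple. The last assumption is restrictive. It fails, for example, whenever the rivals of some player can exhaust a common resource.

Other exact penalty methods are due to Facchinei and Pang [8], Facchinei and Kanzow [6], and Facchinei and Lampariello [7]. The work closest to ours is that of Ba and Pang [2]. They prove exactness for all large values of a single parameter under error bounds, Slater-type conditions, or a strong descent assumption on a shared residual. Descent conditions at infeasible points were used earlier in optimization [5], where exactness can also be characterized by calmness [4]. Augmented Lagrangian methods have asymptotic convergence theories under weak constraint qualifications [3, 11, 13], and there are complexity bounds for approximate solutions of monotone problems [10]. To our knowledge, no characterization of finite termination and no iteration bound has been given for the algorithm of [9].

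Fukushima also introduced restricted GNEs, whose multipliers lie in a prescribed cone. His method for computing them is heuristic, and he asked for existence conditions for general cones. Multiplier ratios that vary with the constraint were studied by Schiro, Pang and Shanbhag [16] and by Pustilnik and Borrelli [14], whose parametrization we use. As noted in [14], the parametrization does not itself guarantee existence.

This paper has three aims. The first is to show that an ordered descent condition suffices for finite termination, and that it is necessary in the senses stated in the abstract (Theorem 4.1). The condition needs no differentiability and imposes nothing at feasible points. It can hold even when no common value of the penalty parameters is exact. The second aim is to bound the number of subproblems under this condition (Theorem 5.1). The third is to compute restricted GNEs under the same condition (Corollary 6.1), and to answer the existence question for smooth jointly convex constraints with a Slater point and closed convex cones with bounded price ratios (Theorem 6.1).

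*Notations:* Norms are Euclidean and $t_+=\max\{0,t\}$. The tangent and normal cones of a convex set $X$ at $x$ are $T_X(x)$ and $\mathcal N_X(x)$. The convex subdifferential with respect to the block $x^\nu$ is $\partial_\nu$.

## 2 Generalized Nash Equilibrium

There are $N$ players. Player $\nu$ chooses $x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}$, and we write $x=(x^\nu,x^{-\nu})\in X:=\prod_\nu X^\nu\subseteq\mathbb R^n$. The coupling constraints of all players are placed in one list $g_1,\dots,g_m$. Constraint $i$ carries a weight vector $\beta_i\in\mathbb R^N_+\setminus\{0\}$ and is imposed on the players in $S_i:=\{\nu\mid\beta_i^\nu>0\}$. Thus player $\nu$ faces

$$P_\nu(x^{-\nu}):\quad \text{minimize } f^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad x^\nu\in X^\nu,\quad g_i(x^\nu,x^{-\nu})\le 0\ \text{ whenever }\nu\in S_i .$$

A tuple $x$ is a GNE if $x^\nu$ solves $P_\nu(x^{-\nu})$ for every $\nu$. The sizes of the weights will determine how the price of a constraint is divided among the players. Two cases are of special interest.

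* In the *individual form*, each $\beta_i$ is a coordinate unit vector. Any GNEP takes this form if a shared constraint is listed once for each player. This is the setting of [9, Theorem 4.1].
* In the *shared form*, every $\beta_i$ is a positive vector.

We write $V(x):=\{i\mid g_i(x)>0\}$ and call $x\in X$ *infeasible* if $V(x)\ne\emptyset$.

## 3 Assumptions and KKT Systems

The following assumptions are in force throughout.

**(H1)** Each $X^\nu$ is nonempty, compact and convex.

**(H2)** All $f^\nu$ and $g_i$ are continuous on $\mathbb R^n$. Each $f^\nu$ is convex in $x^\nu$, and each $g_i$ is convex in $x^\nu$ for $\nu\in S_i$.

Since smoothness is not required, a single $g_i$ may be the $\ell_q$-residual of a group of constraints, as in [2, 6, 7]. Put

$$F(x):=\prod_\nu\partial_\nu f^\nu(x),\qquad G_i(x):=\prod_\nu\beta_i^\nu\,\partial_\nu g_i(x),\qquad D_i(x;d):=\max_{u\in G_i(x)}u^Td,$$

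where the factors of $G_i(x)$ with $\nu\notin S_i$ are $\{0\}$. Thus $D_i(x;d)$ is the weighted sum of the players' directional derivatives of $g_i$.

The sets $F(x)$ and $G_i(x)$ are nonempty, compact and convex. They are bounded uniformly on $X$, by continuity and because a subgradient $u\neq0$ of a convex function $\varphi$ at $z$ satisfies $\|u\|\le\varphi(z+u/\|u\|)-\varphi(z)$. Let $L$ bound the norms of the elements of $F(x)$, and $\Gamma$ those of all $G_i(x)$, for $x\in X$.

The weighted KKT system for $x\in X$ is

$$0\in F(x)+\sum_i\lambda_iG_i(x)+\mathcal N_X(x),\qquad \lambda_i\ge0,\quad g_i(x)\le0,\quad\lambda_ig_i(x)=0\quad\text{for all }i. \tag{1}$$

By convexity, (1) implies that $x$ is a GNE at which player $\nu$ has the multipliers $\beta_i^\nu\lambda_i$.

**Definition.** The *ordered descent condition* (ODC) holds if there are a numbering of the constraints and a constant $\sigma>0$ with the following property. For every infeasible $x\in X$, with $j:=\min V(x)$, there is $d\in T_X(x)$ such that $\|d\|\le1$ and

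$$D_i(x;d)\le0\ \ \text{for all } i\ge j\text{ with }g_i(x)\ge0,\qquad\sum_{i\in V(x)}D_i(x;d)\le-\sigma. \tag{2}$$

We call the condition *order-free* if $d$ can be chosen so that also $D_i(x;d)\le0$ for all $i<j$ with $g_i(x)=0$.

For a single shared residual, the ODC is a strong descent assumption of the kind used in [2]. The new ingredient is the numbering: the direction may break any constraint that precedes the first violated one. The order-free case already covers several important classes.

**Proposition 3.1.** *Each of the following implies the order-free ODC.*

*(a) The $g_i$ are continuously differentiable, and for each $x\in X$ there is $y\in X$ with $D_i(x;y-x)<0$ whenever $g_i(x)\ge0$.*

*(b) There is $\kappa>0$ such that, at each infeasible $x$, at least one player $\nu$ who is subject to a violated constraint has a strategy $y^\nu$, feasible for $P_\nu(x^{-\nu})$, with $\|y^\nu-x^\nu\|\le\kappa\max\{g_i(x)\mid\nu\in S_i\}$.*

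*(c) All $\beta_i$ equal one positive vector $b$, the $g_i$ are continuously differentiable and jointly convex, and $g(z)<0$ for some $z\in X$.*

*(d) $g_i(x)=\sum_{\nu\in S_i}g_i^\nu(x^\nu)$ for all $i$, and there is $z\in X$ with $g(z)<0$ such that $z^\nu$ minimizes each $g_i^\nu$ over $X^\nu$.*

*Proof.* Let $R>0$ bound the diameter of $X$, and let $\underline\beta$ be the least positive weight. In (c) and (d), put $\theta:=-\max_ig_i(z)>0$.

(a) Constraints that are strictly satisfied at a point remain so nearby. Hence a vector $y$ that works at one point works in a neighborhood of it, with a uniform margin. By compactness there is $c>0$ such that every $x\in X$ has a $y\in X$ with $D_i(x;y-x)\le-c$ whenever $g_i(x)\ge0$. Take $d=(y-x)/R$ and $\sigma=c/R$.

(b) Let $d^\nu=(y^\nu-x^\nu)/\|y^\nu-x^\nu\|$, and let the other blocks of $d$ vanish. If $\nu\notin S_i$, then $D_i(x;d)=0$. Otherwise convexity gives $D_i(x;d)\le-\beta_i^\nu g_i(x)/\|y^\nu-x^\nu\|$. Take $\sigma=\underline\beta/\kappa$.

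(c) Let $d^\nu=\underline\beta(z^\nu-x^\nu)/(Rb^\nu)$. If $g_i(x)\ge0$, then $D_i(x;d)=\underline\beta\,\nabla g_i(x)^T(z-x)/R\le-\underline\beta\theta/R$. Take $\sigma=\underline\beta\theta/R$.

(d) Let $d=(z-x)/R$. If $g_i(x)\ge0$, then

$$R\,D_i(x;d)\le\sum_{\nu\in S_i}\beta_i^\nu\big(g_i^\nu(z^\nu)-g_i^\nu(x^\nu)\big)\le\underline\beta\,(g_i(z)-g_i(x))\le-\underline\beta\theta,$$

because every summand is nonpositive. Take $\sigma=\underline\beta\theta/R$. $\square$

The e-MFCQ of [9] provides, at each $x\in X$, a direction $z$ with $x+tz\in X$ for small $t>0$ and $\nabla_{x^\nu}g_i(x)^Tz^\nu<0$ whenever $\nu\in S_i$ and $g_i(x)\ge0$. It therefore implies (a), whatever the sizes of the weights. Condition (b) asks of one player what the error bound hypothesis of [2, Proposition 3(b)] asks of all players.

## 4 Penalized Reformulation and Finite Termination

For $\rho\in\mathbb R^m_{++}$, let NEP($\rho$) be the game in which player $\nu$ minimizes $f^\nu(x)+\sum_i\rho_i\beta_i^\nu g_i(x)_+$ over $X^\nu$. We call $(x,\lambda)\in X\times\mathbb R^m$ an *$\varepsilon$-solution for $\rho$* if

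$$\operatorname{dist}\Big(0,\ F(x)+\sum_i\lambda_iG_i(x)+\mathcal N_X(x)\Big)\le\varepsilon, \tag{3}$$

$$0\le\lambda_i\le\rho_i,\qquad\lambda_i=0\ \text{ if }g_i(x)<0,\qquad\lambda_i=\rho_i\ \text{ if }g_i(x)>0. \tag{4}$$

The set in (3) is closed, so a $0$-solution with $V(x)=\emptyset$ satisfies (1).

**Lemma 4.1.** *A $0$-solution exists for every $\rho$, and its $x$-part is an equilibrium of NEP($\rho$). In the individual form, every equilibrium of NEP($\rho$) arises in this way.*

*Proof.* In the manner of [1], add a player who maximizes $\lambda^Tg(x)$ over $\lambda\in\prod_i[0,\rho_i]$, and let player $\nu$ minimize $f^\nu+\sum_i\lambda_i\beta_i^\nu g_i$ over $X^\nu$. A game with nonempty compact convex strategy sets and continuous costs, each convex in its player's variable, has an equilibrium [15, Theorem 1]. The equilibrium conditions of this auxiliary game are exactly (4) and (3) with $\varepsilon=0$.

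By (4), $\lambda_ig_i(y)\le\rho_ig_i(y)_+$ for all $y$, with equality at $y=x$. Hence $x$ is an equilibrium of NEP($\rho$).

Conversely, the subdifferential of $\rho_i(g_i)_+$ in $x^\nu$ is the union of the sets $\lambda_i\partial_\nu g_i(x)$ over the values $\lambda_i$ allowed by (4). In the individual form each $\lambda_i$ concerns one player only, so the players' optimality conditions combine into a $0$-solution. $\square$

**Incremental Penalty Algorithm**

**Step 0.** Fix constants $\Delta_i>0$ and a bounded sequence of tolerances $\varepsilon_k\ge0$. Choose $\rho^0\in\mathbb R^m_{++}$ and set $k:=0$.

**Step 1.** Find an $\varepsilon_k$-solution $(x^k,\lambda^k)$ for $\rho^k$.

**Step 2.** If $V(x^k)=\emptyset$, stop.

**Step 3.** Choose $\rho_i^{k+1}\ge\rho_i^k+\Delta_i$ for $i\in V(x^k)$, and keep $\rho_i^{k+1}=\rho_i^k$ for the other $i$. Increase $k$ by one and return to Step 1.

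A *run* is the sequence produced by any admissible choice of $\rho^0$, of the solutions in Step 1, and of the increments in Step 3. It is *exact* if all $\varepsilon_k=0$. A finite exact run ends at a solution of (1), and hence at a GNE. The algorithm of [9] produces exact runs for the individual form.

**Theorem 4.1.** *Fix $X$, $g$ and the weights subject to (H1) and (H2), and fix the constants $\Delta_i$. The following statements are equivalent.*

*(a) The ODC holds.*

*(b) For all costs satisfying (H2) and all bounded tolerances, every run is finite.*

*(c) For zero costs and some sequence of positive tolerances, every run is finite.*

*(d) Add a player with strategy set $[0,1]$ who is subject to no $g_i$ and whose variable occurs in no $g_i$. In the enlarged game, every exact run is finite for all $C^\infty$ costs that are linear in the player's own variables.*

*If $X$ is a polytope and the $g_i$ are affine, these statements are also equivalent to:*

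*(e) For zero costs, every exact run is finite.*

By Proposition 3.1(a), the implication (a) ⇒ (b) contains [9, Theorem 4.1]. The proof uses two lemmas.

**Lemma 4.2.** *Suppose that the ODC holds. Let $(x,\lambda)$ be an $\varepsilon$-solution for $\rho$ with $x$ infeasible, and let $j=\min V(x)$. Then*

$$\sigma\min_{i\in V(x)}\rho_i\le L+\varepsilon+\Gamma\sum_{i<j}\rho_i. \tag{5}$$

*In the order-free case the last term can be omitted.*

*Proof.* By (3), there are $v\in F(x)$, $u_i\in G_i(x)$ and $\zeta\in\mathcal N_X(x)$ with $\|v+\sum_i\lambda_iu_i+\zeta\|\le\varepsilon$. Take the inner product with the vector $d$ of (2). Since $\zeta^Td\le0$, we get

$$-\varepsilon\le L+\sum_i\lambda_iD_i(x;d).$$

A term with $i<j$ is at most $\Gamma\rho_i$, and it is nonpositive in the order-free case. A term with $i\ge j$ and $i\notin V(x)$ is nonpositive by (2) and (4). For $i\in V(x)$ we have $\lambda_i=\rho_i$ and $D_i(x;d)\le0$, so these terms sum to at most $-\sigma\min_{i\in V(x)}\rho_i$. $\square$

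The second lemma gives a dual form of the ODC. For an index set $I$ and $x\in X$ with $\emptyset\ne V(x)\subseteq I$, put $I(x):=\{i\in I\mid g_i(x)\ge0\}$ and

$$C_I(x):=\Big\{\sum_{i\in I(x)}\lambda_iu_i+\zeta\ \Big|\ u_i\in G_i(x),\ \zeta\in\mathcal N_X(x),\ \lambda\ge0,\ \lambda_i\ge1\text{ for }i\in V(x)\Big\}.$$

This set is a sum of convex sets and is therefore convex. For $j\in I$, define

$$\delta(I,j):=\inf\{\operatorname{dist}(0,C_I(x))\mid x\in X,\ j\in V(x)\subseteq I\},\qquad\inf\emptyset:=+\infty.$$

**Lemma 4.3.** *The ODC holds if and only if every nonempty $I\subseteq\{1,\dots,m\}$ contains an index $j$ with $\delta(I,j)>0$.*

*Proof.* Suppose that the ODC holds, and let $j=\min I$. If $j\in V(x)\subseteq I$, then $j=\min V(x)$, and (2) gives $w^Td\le-\sigma$ for all $w\in C_I(x)$. Hence $\delta(I,j)\ge\sigma$.

Conversely, start from $I_1=\{1,\dots,m\}$. Successively choose $j_r\in I_r$ with $\delta(I_r,j_r)>0$ and set $I_{r+1}=I_r\setminus\{j_r\}$. Renumber the constraints so that $j_r=r$, and choose $\sigma>0$ with $\sigma\le\delta(I_r,r)$ for all $r$.

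Let $x$ be infeasible, $j=\min V(x)$, and $I=I_j=\{j,\dots,m\}$. The least-norm point $\bar w$ of the closure of $C_I(x)$ has $\|\bar w\|\ge\sigma$. By the projection inequality, $d:=-\bar w/\|\bar w\|$ satisfies

$$w^Td\le-\sigma\qquad\text{for all }w\in C_I(x).$$

Scaling $\zeta$ up shows that $\zeta^Td\le0$ on $\mathcal N_X(x)$, so $d\in T_X(x)$. Letting one $\lambda_i$ tend to infinity shows that $D_i(x;d)\le0$ for $i\in I(x)$. Finally, take $\zeta=0$, let $\lambda_i=1$ on $V(x)$ and $\lambda_i=0$ elsewhere, and maximize over the $u_i$. This gives the last inequality in (2). $\square$

The proof shows that the numbering can be found greedily. For affine constraints on a polytope, only finitely many sets $C_I(x)$ occur, and all of them are polyhedra. In that case the ODC can be decided by finitely many linear programs.

*Proof of Theorem 4.1.* Assume (a), and suppose that some run is infinite. Let $I\ne\emptyset$ be the set of constraints that are violated infinitely often, and let $j=\min I$. For all large $k$ we have $V(x^k)\subseteq I$, and the parameters $\rho_i^k$ with $i\notin I$ no longer change. For $i\in I$ we have $\rho^k_i\to\infty$. Along the infinitely many large $k$ with $j\in V(x^k)$, we have $j=\min V(x^k)$. Along these $k$ the left side of (5) tends to infinity while the right side stays bounded. This contradiction proves (b).

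Clearly (b) implies (c) and (e). The ODC carries over to the enlarged game, so (a) also implies (d).

Now suppose that (a) fails. By Lemma 4.3, there is a nonempty $I$ with $\delta(I,j)=0$ for every $j\in I$. We construct infinite runs.

*Choice of the iterates.* Let $\eta_k>0$ be arbitrary, let $\Delta=\max_i\Delta_i$, and let $j_0,j_1,\dots$ pass cyclically through $I$. Given $\lambda^0,\dots,\lambda^{k-1}$, put

$$M_k:=\Delta+\max\{\lambda_i^l\mid l<k,\ 1\le i\le m\},\qquad M_0:=\Delta.$$

Since $\delta(I,j_k)=0$, there is $x^k\in X$ with $j_k\in V(x^k)\subseteq I$ such that $C_I(x^k)$ has an element of norm at most $\eta_k/M_k$. Multiplying that element by $M_k$, we obtain a vector $\lambda^k\ge0$ supported in $I(x^k)$ and a vector $r^k$ such that

$$r^k\in\sum_i\lambda_i^kG_i(x^k)+\mathcal N_X(x^k),\qquad\|r^k\|\le\eta_k,\qquad\lambda_i^k\ge M_k\ \text{ for }i\in V(x^k). \tag{6}$$

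In particular,

$$\lambda_i^l\ge\lambda_i^k+\Delta\qquad\text{whenever } l>k\text{ and }i\in V(x^l). \tag{7}$$

*Choice of the parameters.* Each parameter is given the value that it will need at its next violation. For $i\in I$, let

$$\tau(i,k):=\min\{l\ge k\mid i\in V(x^l)\},\qquad\rho_i^k:=\lambda_i^{\tau(i,k)}>0.$$

The minimum exists because the $j_l$ cycle through $I$. For $i\notin I$, let $\rho_i^k:=1$. We verify (4) and Step 3, noting first that $\lambda_i^k=0$ whenever $g_i(x^k)<0$.

* If $i\in V(x^k)$, then $\rho_i^k=\lambda_i^k$, and $\rho_i^{k+1}\ge\rho_i^k+\Delta$ by (7).
* If $i\in I\setminus V(x^k)$, then $\tau(i,k)=\tau(i,k+1)>k$. Hence $\rho_i^{k+1}=\rho_i^k$, and $\rho_i^k>\lambda_i^k$ by (7).
* If $i\notin I$, then $g_i(x^k)\le0$, $\lambda_i^k=0$, and $\rho_i^{k+1}=\rho_i^k$.

For zero costs, (6) gives (3) with $\varepsilon=\eta_k$. So we have an infinite run with the arbitrarily prescribed positive tolerances $\eta_k$, and (c) fails.

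*The affine case.* Here the sets $C_I(x)$ are closed and finite in number, so each infimum $\delta(I,j)=0$ is attained with $0\in C_I(x)$. We may therefore take all $r^k=0$. The run is then exact, and (e) fails.

*The enlarged game.* Take $\eta_k=2^{-k^2}$. Let $\phi$ be a $C^\infty$ function supported in $(3/4,5/4)$ with $\phi(1)=1$, and put

$$\psi(t):=\sum_{k\ge0}\phi(2^kt)\,r^k\in\mathbb R^n.$$

Since $\sum_k2^{kq-k^2}<\infty$ for every $q$, all differentiated series converge uniformly, and $\psi$ is $C^\infty$. Moreover $\psi(2^{-k})=r^k$. Give the new player, whose variable is $t$, zero cost, and let $f^\nu(t,x):=-\psi^\nu(t)^Tx^\nu$. At the point $(2^{-k},x^k)$, the set $F$ consists of the single vector $(0,-r^k)$. By (6), these points form an infinite exact run together with $\lambda^k$ and $\rho^k$. Hence (d) fails. $\square$

## 5 Number of Subproblems

We now specify the increments. Fix $\Delta>0$, start from $\rho_i^0=\Delta$ for all $i$, and in Step 3 use

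$$\rho_i^{k+1}:=\max\Big\{\rho_i^k+\Delta,\ \ 2\min_{l\in V(x^k)}\rho_l^k\Big\},\qquad i\in V(x^k). \tag{8}$$

This rule is among those allowed in [9]. It requires no knowledge of the numbering or of $\sigma$, $L$ and $\Gamma$.

**Theorem 5.1.** *Suppose that the ODC holds and that $\varepsilon_k\le\varepsilon$ for all $k$. With rule (8), the number $K$ of executions of Step 3 satisfies*

$$K\le m(m-1)\log_2\Big(1+\frac{2\Gamma}\sigma\Big)+2m\log_2\Big(3m+\frac{2(L+\varepsilon)}{\sigma\Delta}\Big).$$

*Proof.* By Theorem 4.1, $K$ is finite. Put $A=2\Gamma/\sigma$, $B=2(L+\varepsilon)/(\sigma\Delta)$ and $q_i=\rho_i^K/\Delta$.

If $\rho_i$ is raised at iteration $k$, then $\min V(x^k)\le i$. The parameters never decrease, so by (5) the second entry in (8) is at most $\Delta(B+A\sum_{l<i}q_l)$. Consequently

$$q_i\le K+1+B+A\sum_{l<i}q_l.$$

Induction on $i$ gives $q_i\le(K+1+B)(1+A)^{i-1}$. Each execution of (8) doubles the smallest parameter in $V(x^k)$. Therefore

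$$2^K\le\prod_iq_i\le(K+1+B)^m(1+A)^{m(m-1)/2}.$$

Since $2^{K/(2m)}\ge1+K/(3m)$, we have $K+1+B\le(3m+B)2^{K/(2m)}$. Hence $2^{K/2}\le(3m+B)^m(1+A)^{m(m-1)/2}$, and the claim follows by taking logarithms. $\square$

Example 7.2 shows that, for large $\Gamma/\sigma$, the first term is sharp up to a factor of about two.

Suppose in addition that $X$ is a polytope given by inequalities, the $g_i$ are affine, and these data and the weights are rational with total encoding length $s$. A multiple of the vector $d$ in (2) solves a linear system of size polynomial in $s$, namely $d\in T_X(x)$ together with (2) for $\sigma=1$. A solvable rational system of linear inequalities has a solution of polynomial size [17, Theorem 10.1]. Normalizing such a solution shows that we may take $\sigma\ge2^{-\mathrm{poly}(s)}$. With $\Delta=1$, an exact run thus solves a number of subproblems that is polynomial in $s$ and $\log(1+L)$. This count does not include the work needed for each subproblem.

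## 6 Restricted GNEs

In this section every constraint is shared by all players, and cones contain the origin. Let $\Lambda\subseteq\mathbb R_+^{mN}$ be a cone. Following [9], a feasible $x$ is a *$\Lambda$-restricted GNE* if there is $\pi=(\pi_i^\nu)\in\Lambda$ such that

$$0\in\partial_\nu f^\nu(x)+\sum_i\pi_i^\nu\,\partial_\nu g_i(x)+\mathcal N_{X^\nu}(x^\nu),\qquad\pi_i^\nu g_i(x)=0\qquad\text{for all }\nu,i.$$

Here the normal cone stands for the multiplier terms of the private constraints in [9].

**Corollary 6.1.** *Let $\Lambda=\prod_i\Lambda_i$, where each cone $\Lambda_i\subseteq\mathbb R^N_+$ contains a positive vector $\beta_i$. If the ODC holds for the shared form with these weights, then every exact run ends at a $\Lambda$-restricted GNE after finitely many steps. In particular, this is true for every such $\Lambda$ under the e-MFCQ, and under condition (b) or (d) of Proposition 3.1.*

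*Proof.* By Theorem 4.1, the run ends at a solution of (1). Take $\pi_i=\lambda_i\beta_i\in\Lambda_i$. $\square$

This procedure differs from the heuristic Controlled Penalty Algorithm of [9]. Step 1 asks for an equilibrium of NEP($\rho$) with one common $\lambda_i$ per constraint, which exists by Lemma 4.1, and no parameter is ever lowered. For equal weights, the benefit of such a selection is illustrated in [2, Example 4(d)].

Corollary 6.1 does not extend to all jointly convex problems. Call a game *regular jointly convex* if it satisfies (H1) and (H2), the $g_i$ are continuously differentiable and jointly convex, and $g(z)<0$ for some $z\in X$. Write $p\otimes b:=(p_ib^\nu)\in\mathbb R^{mN}$.

**Theorem 6.1.** *Let $\Lambda\subseteq\mathbb R^{mN}_+$ be a closed convex cone. Suppose that there is $\gamma>0$ with*

$$\pi_i^\nu\ge\gamma\sum_\mu\pi_i^\mu\qquad\text{for all }\pi\in\Lambda\text{ and all }i,\nu. \tag{9}$$

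*Then every regular jointly convex game with $N$ players and $m$ constraints has a $\Lambda$-restricted GNE if and only if*

$$\text{for each }p\in\mathbb R^m_+\text{ there is }b\in\mathbb R^N_{++}\text{ with }p\otimes b\in\Lambda. \tag{10}$$

*Proof.* Assume (10). Let

$$W=\Big\{b\ \Big|\ b^\nu\ge\gamma\text{ for all }\nu,\ \sum_\nu b^\nu=1\Big\},\qquad W(p)=\{b\in W\mid p\otimes b\in\Lambda\}.$$

By (9) and (10), $W(p)$ is nonempty for $p\ne0$, and hence so is $W(0)=W$. The map $W(\cdot)$ has convex values and a closed graph.

Fix $r>0$. To $(x,\lambda,b)\in X\times[0,r]^m\times W$ assign the product of two sets. The first is the set of best replies to $(x,\lambda)$ in the auxiliary game of Lemma 4.1, with all $\rho_i=r$ and all $\beta_i=b$. The second is $W(\lambda)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, that is, a $0$-solution $(x,\lambda)$ for weights $b$ with $\lambda\otimes b\in\Lambda$.

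By the proof of Proposition 3.1(c), the order-free ODC holds with $\sigma=\gamma\theta/R$ for every $b\in W$. If we choose $r>L/\sigma$, Lemma 4.2 forces $x$ to be feasible. Then $x$ is a $\Lambda$-restricted GNE.

Conversely, suppose that every regular jointly convex game has a $\Lambda$-restricted GNE. It suffices to prove (10) when $\sum_ip_i=1$. For $t>0$, consider the game with

$$X^\nu=\{x^\nu\in\mathbb R^m\mid p^Tx^\nu\ge0,\ \|x^\nu\|\le2/t\},\qquad f^\nu(x)=-p^Tx^\nu,\qquad g_i(x)=\sum_\nu x_i^\nu+t^2\|x\|^2-1.$$

It is regular jointly convex, with $z=0$. Let $x$ be a $\Lambda$-restricted GNE with multipliers $\pi$. From $\sum_ip_ig_i(x)\le0$ we get $\|x\|\le1/t$, so the norm bounds in the sets $X^\nu$ are inactive. With $\pi^\nu=(\pi_i^\nu)_i$ and $s^\nu=\sum_i\pi_i^\nu$, the optimality condition of player $\nu$ reads

$$\pi^\nu+2t^2s^\nu x^\nu=(1+\alpha^\nu)p\qquad\text{for some }\alpha^\nu\ge0.$$

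Thus $s^\nu>0$, and $\pi^\nu$ lies within distance $2ts^\nu$ of the ray $\mathbb R_+p$. As $t\to0$, the vectors $\pi/\sum_\nu s^\nu$ therefore have an accumulation point in $\Lambda$ of the form $p\otimes b$, with $b\ge0$ and $\sum_\nu b^\nu=1$. Applying (9) to an index with $p_i>0$ gives $b^\nu\ge\gamma$ for all $\nu$. $\square$

For a product cone, (10) says that the $\Lambda_i$ have a positive vector in common. So, for the product cones covered by Theorem 6.1, the sufficient condition that [9] draws from [15] is also necessary.

For other cones, (10) is strictly weaker than that condition. Let $m=N=2$, and define $\Lambda$ by (9) with $\gamma=1/4$ and the equation

$$\pi_1^1+\pi_2^1=\tfrac13(\pi_1^1+\pi_1^2)+\tfrac23(\pi_2^1+\pi_2^2).$$

For $p\ne0$, the set $W(p)$ is the single point with $b^1=(p_1+2p_2)/(3p_1+3p_2)$. Hence (10) holds, although no single $b$ serves all $p$.

## 7 Examples

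**Example 7.1.** The river basin game [12] is the test problem of [9]. It has three scalar strategies and two shared constraints $a_i^Tx\le100$. All coefficients are at least $1.25$, and $a_1^1=3.25$. To make the strategy sets compact, take $X^\nu=[0,M]$ with $M\ge31$.

The e-MFCQ fails at $(M,0,0)$, because the first constraint is violated and player 2 cannot lower it. However, at any infeasible point some $x^\nu$ is positive, and the direction $d=-e_\nu$ satisfies (2). So the ODC holds in the individual form, and also in the shared form with arbitrary positive weights. Theorem 4.1 and Corollary 6.1 therefore cover this game, whereas [9, Theorem 4.1] does not.

**Example 7.2.** Consider a supply chain of $m\ge2$ firms. Firm $i+1$ needs $\kappa\ge1$ units from firm $i$ for each unit it produces, and the last firm must produce one unit. Let

$$X^i=[0,2\kappa^{m-i}],\qquad f^i(x)=x^i,\qquad g_i(x)=\kappa x^{i+1}-x^i\ \ (i<m),\qquad g_m(x)=1-x^m.$$

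For $i<m$, constraint $i$ is imposed on firms $i$ and $i+1$ with unit weights. Constraint $m$ is imposed on firm $m$ with unit weight.

*The ODC holds.* If $j=\min V(x)$, then $x^j$ is below its upper bound, and $d=e_j$ satisfies (2) with $\sigma=1$. The same direction works in the individual form, if the copies of $g_i$ are numbered before those of $g_{i+1}$.

*No common parameter is exact.* If all penalty parameters are equal, the infeasible point $x=0$ is an equilibrium of NEP($\rho$), however large their value. Indeed, by producing, firm $m$ would incur at least as much penalty from $g_{m-1}$ as it saves on $g_m$, and the other firms already pay nothing. By Lemmas 4.1 and 4.2, the order-free ODC fails in the individual form, and so do the e-MFCQ and condition (b) of Proposition 3.1. Nevertheless the algorithm of [9] always stops.

*The iteration bound is nearly attained.* Return to the form with $m$ constraints, where $\Gamma=\sqrt{1+\kappa^2}$ and $L=\sqrt m$. Given $\rho$, put $\lambda_0=0$ and $\lambda_i=\min\{\rho_i,1+\kappa\lambda_{i-1}\}$.

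Suppose that $\rho_i<\kappa^{i-1}$ for some $i$. Then some index $j$ has $\rho_j<1+\kappa\lambda_{j-1}$, since otherwise $\rho_i\ge\lambda_i\ge\kappa^{i-1}$ for all $i$. Take the largest such $j$, and set $x^i=0$ for $i\le j$ and $x^i=\kappa^{m-i}$ for $i>j$. Then $g_j(x)>0$, $\lambda_j=\rho_j$, and all other $g_i(x)$ vanish. The derivative $1+\kappa\lambda_{i-1}-\lambda_i$ of firm $i$'s Lagrangian is nonnegative for $i\le j$ and zero for $i>j$. Hence $(x,\lambda)$ is a $0$-solution that violates exactly one constraint.

It follows that any rule which starts from $\rho^0=(1,\dots,1)$ and at most doubles a parameter in one step has a run with at least

$$\sum_{i=1}^m\log_2\kappa^{i-1}=\tfrac12m(m-1)\log_2\kappa$$

updates. Rule (8) with $\Delta=1$ is such a rule, and for it Theorem 5.1 gives the upper bound $(1+o(1))\,m(m-1)\log_2\kappa$ as $\kappa\to\infty$.

## 8 Conclusion

Under (H1) and (H2), the ordered descent condition makes the incremental penalty algorithm finite, even with bounded errors in the subproblems. It also gives an explicit iteration bound and, in the shared form, a finite method for restricted GNEs.

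For affine constraints on polytopes, no weaker condition on the constraints ensures termination for all costs and all runs. For nonlinear constraints, our converse uses either positive tolerances or one additional player, and we do not claim it for exact runs of the original game. It remains open to characterize termination for one fixed update rule, such as constant increments, and to remove convexity or assumption (9) from Theorem 6.1.
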